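\documentclass[manuscript,screen,acmsmall,nonacm]{acmart}

\usepackage{mathtools}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{acmplain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{acmdefinition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Look-Ahead-Freedom from Runs Alone: A Square-Root Law for
Approximate Certification of Black-Box Pipelines on Simulated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A static checker can certify that a backtest does not use the future, but
it needs the pipeline in its own calculus and rejects some correct ones.
Re-running the pipeline with a different future works on any code, but an
exhaustive check takes one run for each of the $T$ epochs. We determine how
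many runs are needed. The pipeline is a deterministic or seeded black box,
and the auditor has a data model in which the future can be resampled. The
goal is to certify that, with probability $1-\eps$ under that model, all $T$
decisions equal those of a look-ahead-free pipeline. We first prove that it
suffices to replay the epochs at which an arbitrary online predictor
mispredicts the decision. For every pipeline, this test finds a leak with
probability at least one third of the distance from look-ahead-freedom, and
it raises no false alarm. We then show that, for a known class of pipelines
with $K$-bit descriptions and $K\ge\log_2(1/\eps)$, the optimal worst-case
number of runs at constant confidence is
$\Theta\bigl(1/\eps+\min\{T/\eps,\sqrt{K/\eps}\}\bigr)$. This counts runs
only, not the auditor's own computation. Finally, for time-varying linear
pipelines of memory at most $r$, in exact arithmetic, we decide exact
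look-ahead-freedom with probability one, in polynomial time, from $O(r^2)$
runs, whatever the horizon.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A backtest receives the whole history at once and returns one decision for
each epoch. Its results describe a strategy that could have been traded only
if each decision ignores the data that arrived after it.
Fonseca~\cite{fonseca} formalises this requirement,
\emph{look-ahead-freedom}, as non-interference~\cite{goguen} along the time
axis, and gives a sound type-and-effect checker for it. The checker has two
limitations, both acknowledged there. The pipeline must be re-expressed in a
small calculus, and correct pipelines in which a future value cancels are
rejected.

The alternative is to \emph{replay} the pipeline: keep the data available by
epoch $t$, replace the rest, and see whether a decision up to $t$ changes.
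Replay needs no access to the code, and any discrepancy is a real leak. But
a replay at $t$ does not expose a one-step leak at any other epoch, and a
decade of minute bars has about a million epochs. Practical detectors
therefore sample epochs and miss leaks. From such misses, and from the
undecidability of the exact property, Fonseca concludes that further
sampling cannot turn a silent detector into a guarantee.

No finite set of runs can establish exact freedom for an arbitrary black box
on an infinite domain. We show that runs can nevertheless establish a strong
approximate guarantee, which covers all epochs at once, and that the number
of runs need not grow with the number of epochs. The idea is to place an
online predictor beside the pipeline. A decision that can be predicted from
the past is evidence that the future was not needed, so replays should be
spent where prediction fails. The difficulty is that a leaking decision may
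agree with the prediction, and can do so at any of $T$ epochs. We prove that
these omissions cost only a constant factor in total.

\paragraph{Contributions.} Pipelines are deterministic once their seed is
fixed. The first three results are relative to a data law $\mu$ that the
auditor can sample conditionally on the past. We write $\lambda(F)$ for the
distance of a pipeline $F$ from look-ahead-freedom, where two pipelines
count as different on a dataset if even one of their decisions differs.

\begin{itemize}
\item We give a sound replay discipline (Section~\ref{sec:discipline}). For
  every pipeline and every predictor, replaying only the mispredicted epochs
  of one random run exposes a leak with probability at least $\lambda(F)/3$
  (Theorem~\ref{thm:sound}). On independent data, a deterministic online
  replay schedule that does not cover the mistakes of some predictor is
  blind to some leak (Proposition~\ref{prop:blind}).

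\item We prove a square-root law (Section~\ref{sec:sqrt}). There is an
  auditor that is correct on all pipelines and makes
  $O(1/\eps+\sqrt{K/\eps})$ expected runs on those with a $K$-bit
  description in a given code, whether or not they leak
  (Theorem~\ref{thm:upper}). Exhaustive replay needs $O(T/\eps)$ runs, and
  testing by learning needs $O(K/\eps)$. The auditor is not computationally
  efficient in general.

\item We prove a matching lower bound (Section~\ref{sec:lower}). For
  $K\ge\log_2(1/\eps)$ and constant confidence, this settles the worst-case
  number of runs, up to a constant factor, jointly in $T$, $K$ and $\eps$
  (Theorem~\ref{thm:lower}).

\item For linear pipelines in exact arithmetic we remove both the data model
  and the tolerance $\eps$ (Section~\ref{sec:linear}). If at most $r\ge1$
  numbers are carried from the past to the future at each epoch, then
  $O(r\min\{r,\log T\})$ runs decide look-ahead-freedom with probability one
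  (Theorem~\ref{thm:linear}). The coefficients may change at every epoch.
  At least $r/3$ runs are necessary when $T>r$.
\end{itemize}

\section{Background and Related Work}
\label{sec:background}

The question comes from work on leakage and information flow. The tools come
from property testing, online learning and linear algebra.

\subsection{Detecting Look-Ahead by Re-Execution}

Our definition of look-ahead-freedom is Fonseca's~\cite{fonseca}. That paper
evaluates a two-run detector at sampled epochs, and a tiling detector related
to the consistency tests of DataFlow~\cite{dataflow}. The Freqtrade platform
re-runs a strategy separately for its entry and exit
signals~\cite{freqtrade}. This is the closest precedent we know for letting
the outputs choose the replays, and we know of no guarantee for it.

For general information-flow policies, paired runs are used in random
testing~\cite{hritcu} and in statistical experiments on black
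boxes~\cite{tschantz}, in both cases to find violations. Secure
multi-execution~\cite{sme} enforces non-interference with one execution per
security level, which here means one per epoch. Algehed and
Flanagan~\cite{algehed} prove that transparent black-box enforcement is
inefficient in general. Enforcement must succeed on every input, whereas our
task is to test.

Recent work also measures future knowledge stored in the weights of language
models~\cite{zhangstadie,ye}. That channel bypasses the pipeline's input,
and our results do not address it.

\subsection{Property Testing and Online Prediction}

Our guarantee has the form standard in property
testing~\cite{blr,ggr}. Goldreich, Goldwasser and Ron~\cite{ggr} observed
that learning implies testing. For a class of $2^K$ pipelines this gives
$O(K/\eps)$ runs: accept if some look-ahead-free member agrees with all of
them. Direct product tests~\cite{dinursteurer} treat the different property
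that output $t$ depends on input $t$ alone.

We borrow several techniques. The proof of Theorem~\ref{thm:sound} builds a
nearby correct function by majority vote, as in self-correction~\cite{blr},
and compares a sequence with conditionally independent copies, as in
decoupling~\cite{decoupling}. The predictor in Theorem~\ref{thm:upper} is a
Bayesian form of the halving algorithm~\cite{littlestone}, analysed by the
relative-entropy argument of Solomonoff~\cite{solomonoff}. Square-root
trade-offs built on a mistake bound also appear in apple
tasting~\cite{apple}. The lower bound uses a small-bias space of Alon,
Goldreich, H{\aa}stad and Peralta~\cite{aghp}.

\subsection{Matrix--Vector Queries}

A run of a linear pipeline is a matrix--vector product, a query model
studied by Sun et al.~\cite{sun}. Given products with both a matrix and its
transpose, a matrix with off-diagonal rank structure of order $r$ can be
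recovered from $O(r)$ products~\cite{levitt}. In the same two-sided model,
Amsel et al.~\cite{amsel} obtain a square-root bound for approximating a
matrix from a finite family. A black-box pipeline offers no transpose, and
without it recovery can take $T$ products even for $r=1$.

Dumas et al.~\cite{dumas} certify triangular structure by having a prover
answer coordinate by coordinate. Our linear test rests on the same principle
but has no prover. Its interval lemma is a form of the minimal-span
description of linear codes~\cite{trellis}.

\subsection{The Remaining Gap}

The general methods above pay either for every epoch or for learning the
pipeline. We know of no earlier bound that avoids both costs, and of no
earlier lower bound for testing look-ahead-freedom. We supply both.

\section{A Black-Box Model of Pipelines}
\label{sec:model}

\subsection{Datasets, Views and Pipelines}

The epochs are $1,\dots,T$. Let $\Omega$ be a countable set of datasets and
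$D$ a countable set of decisions. For each epoch $t$ there is an equivalence
relation $\approx_t$ on $\Omega$, and $x\approx_t x'$ implies
$x\approx_s x'$ for all $s\le t$. The class $[x]_t$ is the \emph{view} at
epoch $t$. In applications, $x\approx_t x'$ says that the two datasets
contain the same records with availability stamp at most $t$. Late arrivals,
restatements and value-dependent stamps all fit this description.

A \emph{pipeline} is any function $F:\Omega\to D^T$, and a \emph{run} is one
evaluation of $F$. A random seed is treated as a datum available at epoch
$1$. For $y\in D^T$ we write $y_{\le t}$ and $y_{<t}$ for its prefixes.

\begin{definition}[Look-ahead-freedom~\cite{fonseca}]
A pipeline $F$ is \emph{look-ahead-free} if $x\approx_t x'$ implies
$F(x)_t=F(x')_t$, for every $t$. A \emph{witness} against $F$ is a pair
$x\approx_t x'$ with $F(x)_{\le t}\ne F(x')_{\le t}$.
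\end{definition}

Because the relations are nested, $F$ is look-ahead-free exactly when it has
no witness.

\subsection{Distance from Look-Ahead-Freedom}

Fix a probability law $\mu$ that gives every dataset in $\Omega$ positive
mass. No independence or stationarity over time is assumed.

\begin{definition}[Distance]
With $X\sim\mu$, put
\[
  \lambda(F)=\inf\bigl\{\Pr[F(X)\ne G(X)] : G \text{ is look-ahead-free}\bigr\}.
\]
\end{definition}

The comparison is between entire decision sequences. If $\lambda(F)<\eps$,
one look-ahead-free pipeline reproduces the whole backtest with probability
more than $1-\eps$. On that event it has the same profit, turnover and
drawdown. We have $\lambda(F)=0$ only if $F$ is look-ahead-free, since a
witness $x,x'$ forces $\lambda(F)\ge\min\{\mu(x),\mu(x')\}$.

\subsection{Replays and Auditors}

A \emph{replay} of $X$ at epoch $t$ draws $X^t\sim\mu(\cdot\mid[X]_t)$ with
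fresh randomness and runs $F$ on it. It raises an \emph{alarm} if
$F(X^t)_{\le t}\ne F(X)_{\le t}$, in which case $X,X^t$ is a witness. Any
simulator that generates data in order of availability supports replays: it
is restarted from epoch $t$.

\begin{definition}[Auditor]
An \emph{$(\eps,\delta)$-auditor} is a randomised procedure that knows
$\mu$, makes runs of $F$, and either accepts or returns a witness. It must
accept with probability at most $\delta$ whenever $\lambda(F)\ge\eps$.
\end{definition}

An auditor always accepts a look-ahead-free pipeline. The definition
quantifies over all pipelines, so assumptions on $F$ will affect only the
cost of an audit.

\section{A Sound Replay Discipline}
\label{sec:discipline}

A \emph{predictor} is a family of functions $\pi_t$ that map a view $[x]_t$
and a string in $D^{t-1}$ to a decision. In a run $Y=F(X)$, epoch $t$ is a
\emph{surprise} if $Y_t\ne\pi_t([X]_t,Y_{<t})$. The \emph{surprise test}
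draws $X\sim\mu$, runs $F$, and makes one replay at each surprise.

\begin{theorem}[Soundness]
\label{thm:sound}
For every law $\mu$, pipeline $F$ and predictor $\pi$, the surprise test
raises an alarm with probability at least $\lambda(F)/3$.
\end{theorem}

The constant $3$ cannot be lowered below $2$. If the only decision is a fair
future bit and the prediction is $0$, then $\lambda(F)=1/2$ and the alarm
probability is $1/4$.

\subsection{Soundness via a Corrected Predictor}

The proof builds a look-ahead-free pipeline that follows the predictor
unless a majority of futures overrules it. We then charge each departure of
$F$ from this pipeline to an alarm.

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Draw $X^1,\dots,X^T$ independently given $X$, whether or not the test uses
them. Put $Y=F(X)$ and $Y^t=F(X^t)$. The conditional law of
$X^1,\dots,X^{t-1}$ given $X$ depends only on $[X]_t$. Hence:
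\begin{quote}
$(*)$\quad Given $[X]_t$ and $X^1,\dots,X^{t-1}$, the datasets $X$ and $X^t$
are independent, and each has law $\mu(\cdot\mid[X]_t)$.
\end{quote}
For $w\in D^t$, let $p_t(w)=\Pr[\,Y_{\le t}=w\mid[X]_t\,]$.

\emph{The comparison pipeline.} Define $G_1,G_2,\dots$ in turn. Suppose some
$v\ne\pi_t([X]_t,G_{<t})$ has $p_t(G_{<t}v)>1/2$. Such a $v$ is unique. We
set $G_t=v$ and call $t$ an \emph{override}. If there is no such $v$, we set
$G_t=\pi_t([X]_t,G_{<t})$. By induction $G_t$ is a function of $[X]_t$, so
$G$ is look-ahead-free.

Let $\tau$ be the first $t$ with $Y_t\ne G_t$. Let $\sigma$ be the first
override $t$ with $Y^t_{\le t}\ne G_{\le t}$. Each is $\infty$ if there is
no such epoch. Then $\lambda(F)\le\Pr[\tau<\infty]$, and the event
$\{\tau<\infty\}$ is covered by the disjoint events
\begin{align*}
  A&=\{\sigma<\tau\},\\
  B&=\{\tau<\infty,\ \tau\le\sigma,\ \tau\text{ is an override}\},\\
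  C&=\{\tau<\infty,\ \tau\le\sigma,\ \tau\text{ is not an override}\}.
\end{align*}

\emph{The event $A$ implies an alarm.} On $A$ we have
$Y_{\le\sigma}=G_{\le\sigma}$. Since $\sigma$ is an override, it is a
surprise and is replayed. The replay gives
$Y^\sigma_{\le\sigma}\ne G_{\le\sigma}=Y_{\le\sigma}$.

\emph{The event $B$ is at most twice as likely as $A$.} Let $O_t$ be the
event that $t$ is an override and $\sigma\ge t$. It is determined by $[X]_t$
and $X^1,\dots,X^{t-1}$. Put $g_t=p_t(G_{\le t})$, which exceeds $1/2$ on
$O_t$. We have $\sigma=t<\tau$ exactly when $O_t$ holds,
$Y_{\le t}=G_{\le t}$ and $Y^t_{\le t}\ne G_{\le t}$. By $(*)$,
\[
  \Pr[A]=\sum_t\E\bigl[\one_{O_t}\,g_t(1-g_t)\bigr].
\]
The event $B\cap\{\tau=t\}$ implies $O_t$ and $Y_{\le t}\ne G_{\le t}$.
Therefore
\[
  \Pr[B]\le\sum_t\E\bigl[\one_{O_t}(1-g_t)\bigr]\le2\Pr[A].
\]

\emph{At least half of $C$ implies an alarm.} On $C\cap\{\tau=t\}$ we have
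$Y_{<t}=G_{<t}$ and $Y_t\ne G_t=\pi_t([X]_t,Y_{<t})$, so $t$ is replayed.
Since $t$ is not an override, $p_t(Y_{\le t})\le1/2$. The event
$C\cap\{\tau=t\}$ is determined by $X,X^1,\dots,X^{t-1}$. Given these, the
replay at $t$ raises an alarm with probability $1-p_t(Y_{\le t})\ge1/2$.
Writing $C'$ for the part of $C$ on which the replay at $\tau$ raises an
alarm, we get $\Pr[C]\le2\Pr[C']$.

The events $A$ and $C'$ are disjoint, and each implies an alarm. Thus
\[
  \lambda(F)\le\Pr[A]+\Pr[B]+\Pr[C]\le3\Pr[A]+2\Pr[C']
  \le3\Pr[\text{alarm}]. \qedhere
\]
\end{proof}

The simplest predictor says that the position will not change. With it, the
theorem shows that \emph{one replay per trade} is enough, even against leaks
that act only by suppressing trades.

It matters that the future is resampled. Consider the rule ``buy at $t$
unless the next return is present and negative''. Truncating the data after
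any purchase reproduces that purchase, so truncation at trades never exposes
the rule. Resampling does.

\subsection{No Other Schedule Is Sound}

A \emph{schedule} decides whether to replay at $t$ as a deterministic
function of $[X]_t$ and $Y_{\le t}$. It \emph{exempts} the decision $v$
after the history $([x]_t,w)$ if it makes no replay at $t$ when the view is
$[x]_t$ and $Y_{\le t}=wv$.

\begin{proposition}[Characterisation of sound schedules]
\label{prop:blind}
Let a dataset consist of independent, non-constant variables
$x_1,\dots,x_{T+1}$, with $x_s$ available at epoch $s$. If a schedule exempts
at most one decision after each history, its alarm probability is at least
$\lambda(F)/3$ for every $F$. Otherwise there is an $F$ with $\lambda(F)>0$
on which it never raises an alarm.
\end{proposition}

\begin{proof}
In the first case, let $\pi$ predict the exempt decision whenever there is
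one. The schedule replays every surprise, so Theorem~\ref{thm:sound}
applies.

In the second case, let $v\ne v'$ both be exempt after $(x^*_{\le t},w)$,
and let $c$ be a possible value of $x_{t+1}$. Let $F$ output $w$ before $t$
and $v$ after $t$. At $t$, let it output $v'$ if $x_{\le t}=x^*_{\le t}$ and
$x_{t+1}=c$, and $v$ otherwise. Then $F$ has a witness, so $\lambda(F)>0$. An
alarm would require a replay at $t$ with $x_{\le t}=x^*_{\le t}$, and the
schedule never makes that replay.
\end{proof}

A detector that skips a fixed epoch exempts every decision there. This
accounts for the coverage misses reported in~\cite{fonseca}.

\section{The Square-Root Law}
\label{sec:sqrt}

Let $\Hyp$ be a countable class of pipelines, not necessarily
look-ahead-free, with code lengths $K(H)$ satisfying
$\sum_{H\in\Hyp}2^{-K(H)}\le1$. One example is a finite class with
$K(H)=\log_2|\Hyp|$. Another is the class of total programs in a prefix-free
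language, with their lengths in bits. The auditor knows $\Hyp$ and the code
lengths. It does not know which member it is running.

\begin{theorem}[Upper bound]
\label{thm:upper}
Let $\eps,\delta\in(0,1)$, $K\ge1$ and
$m=\lceil(3/\eps)\ln(1/\delta)\rceil$. For every $\mu$ and $\Hyp$ there is a
computationally unrestricted $(\eps,\delta)$-auditor whose expected number
of runs, on every $F\in\Hyp$ with $K(F)\le K$, is at most
\[
  m+5\sqrt{Km}+5 .
\]
There is also an $(\eps,\delta)$-auditor that never makes more than $m(T+1)$
runs.
\end{theorem}

For $K=10^5$ and $\eps=\delta=0.05$, the first bound is below $22{,}000$ for
every horizon.

\subsection{The Auditor}

Fix $n\ge m$ and choose a uniformly random $m$-element set
$S\subseteq\{1,\dots,n\}$. For $i=1,\dots,n$, draw $X_i\sim\mu$
independently and run $F$ on it. Call these the \emph{main runs}. If
$i\in S$, also replay at the surprises of the predictor $\pi^i$ defined
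below. Stop at the first alarm and return its witness. Accept if there is no
alarm.

To define $\pi^i$, write $w(V)=\sum_{H\in V}2^{-K(H)}$ and let
\[
  V_i=\{H\in\Hyp : H(X_j)=F(X_j)\text{ for all }j<i\}.
\]
Let $Q_i$ be the law of $(X,Y)$, where $X\sim\mu$ and $Y=H(X)$ for an
independent $H\in V_i$ drawn with probability $2^{-K(H)}/w(V_i)$. The
predictor $\pi^i_t$ returns a most likely value of $Y_t$ under $Q_i$ given
$([X]_t,Y_{<t})$. Where this is undefined, it returns a fixed decision.

\subsection{Counting Surprises}

Let $F\in\Hyp$, and let $P$ be the law of $(X,F(X))$. Call a surprise at $t$
\emph{firm} if the observed decision has
$P(Y_t\mid[X]_t,Y_{<t})\ge3/4$, and \emph{soft} otherwise. Firm surprises
are paid for by learning about $F$. Soft surprises are likely to end the
audit.

\begin{lemma}[Firm surprises]
\label{lem:firm}
If all $n$ main runs are carried out, with predictor $\pi^i$ in run $i$, the
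expected total number of firm surprises is at most $6K(F)$.
\end{lemma}

\begin{proof}
Condition on $X_1,\dots,X_{i-1}$, and note that $F\in V_i$. If $X_i=x$, then
\[
  P(x,F(x))=\mu(x),\qquad
  Q_i(x,F(x))=\mu(x)\,\frac{w(V_{i+1})}{w(V_i)}.
\]
Hence $\KL(P\|Q_i)=\E_{X_i}\ln\bigl(w(V_i)/w(V_{i+1})\bigr)$. Since
$w(V_1)\le1$ and $w(V_{n+1})\ge2^{-K(F)}$, the sum telescopes to
\begin{equation}
\label{eq:kl}
  \sum_{i=1}^n\E\,\KL(P\|Q_i)\le K(F)\ln2 .
\end{equation}

The sequence $[X]_1,Y_1,\dots,[X]_T,Y_T$ is a function of $(X,Y)$. Apply the
data-processing inequality and the chain rule to it, and discard the
non-negative terms that belong to the views. With $h_t=([X]_t,Y_{<t})$ this
gives
\[
  \KL(P\|Q_i)\ge\sum_t\E_P\,
  \KL\bigl(P(Y_t=\cdot\mid h_t)\,\big\|\,Q_i(Y_t=\cdot\mid h_t)\bigr).
\]
A firm surprise can follow $h_t$ only if some $v\ne\pi^i_t(h_t)$ has
$P(v\mid h_t)\ge3/4$. The prediction is a most likely value under $Q_i$, so
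$Q_i(v\mid h_t)\le1/2$. By Pinsker's inequality the divergence at such a
history is at least $2(1/4)^2=1/8$. Run $i$ therefore has at most
$8\,\KL(P\|Q_i)$ firm surprises in expectation. Now use~\eqref{eq:kl} and
$8\ln2<6$.
\end{proof}

\begin{lemma}[Soft surprises]
\label{lem:soft}
The auditor makes at most $4$ replays at soft surprises in expectation.
\end{lemma}

\begin{proof}
Condition on $S$ and on all the $X_i$. This fixes the surprises, and the
replays are then independent. At a soft surprise,
\[
  P(Y_{\le t}\mid[X]_t)\le P(Y_t\mid[X]_t,Y_{<t})<3/4,
\]
so its replay raises an alarm with probability more than $1/4$. The audit
stops at the first alarm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Correctness.} Let $F$ be any pipeline with $\lambda(F)\ge\eps$, in
$\Hyp$ or not. Condition on $S$ and on everything before main run $i\in S$.
Then $\pi^i$ is a fixed predictor, so by Theorem~\ref{thm:sound} that run
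leads to an alarm with probability at least $\eps/3$. The auditor accepts
with probability at most $(1-\eps/3)^m\le\delta$.

\emph{Cost.} The $X_i$ and the $\pi^i$ are independent of $S$, and each
index lies in $S$ with probability $m/n$. By Lemmas~\ref{lem:firm}
and~\ref{lem:soft}, the expected number of runs is at most
\[
  n+\frac{6Km}{n}+4 .
\]
Take $n=\max\{m,\lceil\sqrt{6Km}\,\rceil\}$ and use $2\sqrt6<5$. For the
second auditor take $n=m$.
\end{proof}

\subsection{Efficient Predictors}

Any online learner can replace $\pi^i$ without affecting correctness.
Suppose it makes at most $K$ mistakes in total on every sequence of runs of
$F$. Then the same averaging bounds the expected cost by $n+Km/n$, and the
auditor is efficient if the learner and the simulator are.

For example, let $Y_t=\langle\theta,\phi_t([X]_t,Y_{<t})\rangle$, where
$\theta\in\mathbb{Q}^K$ is unknown and the rational-valued features $\phi_t$
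are known and may be non-linear. Gaussian elimination predicts $Y_t$
whenever the current feature vector lies in the span of the earlier ones. It
therefore makes at most $K$ mistakes.

\section{The Matching Lower Bound}
\label{sec:lower}

The square-root law cannot be improved, even for a procedure that may raise
false alarms and has to be correct only on the given class.

\begin{theorem}[Lower bound]
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let
$T\ge1$, $0<\eps\le1/2$ and $K\ge\log_2(1/\eps)$. Then there are a law $\mu$
and a class $\Hyp$ of at most $2^K$ pipelines with $T$ epochs for which the
following holds. Suppose a procedure accepts each look-ahead-free member of
$\Hyp$ with probability at least $2/3$, and each member with
$\lambda\ge\eps$ with probability at most $1/3$. Then on some
look-ahead-free member its expected number of runs is at least
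\[
  c\,\Bigl(\frac1\eps+\min\Bigl\{\frac T\eps,\sqrt{\frac K\eps}\Bigr\}\Bigr).
\]
\end{theorem}

Theorem~\ref{thm:upper} with $\delta=1/3$ attains this bound, up to a
constant factor, for every law and every class of that size.

\begin{proof}
Put $N=\lfloor1/(2\eps)\rfloor$, so that $1/(4\eps)\le N\le1/(2\eps)$. Assume
first that $K\ge19N$, and let
\[
  h=\min\bigl\{T,\lfloor\sqrt{K/(19N)}\rfloor\bigr\}\ge1 .
\]
The product $Nh$ is within a constant factor of the expression in the
theorem. We show that more than $Nh/100$ expected runs are needed.

\emph{The pipelines.} A dataset is a pair
$(i,b)\in\{1,\dots,N\}\times\{0,1\}^h$, and $\mu$ is uniform. The view at
epoch $t$ is $(i,b_{<t})$. The views at epochs $t\le h$ are the \emph{nodes}
of $N$ binary trees. There are $J=N(2^h-1)\le2^{Nh}$ nodes. For a labelling
$R$ of the nodes by bits, put
\[
  F_R(i,b)_t=R(i,b_{<t})\qquad(t\le h),
\]
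and let all later decisions be $0$. This pipeline is look-ahead-free.

For $j\le N$ and $s\le h$, obtain $F_R^{j,s}$ from $F_R$ by adding $b_s$
modulo $2$ to decision $s$ whenever $i=j$. Any look-ahead-free pipeline gets
that decision wrong on half of the datasets with $i=j$. Hence
$\lambda(F_R^{j,s})\ge1/(2N)\ge\eps$.

\emph{Uniform labellings hide the leak.} Consider a procedure that makes at
most $q=\lfloor Nh/10\rfloor$ runs, and fix its coins. A transcript
\emph{exposes} $(j,s)$ if it contains two datasets with $i=j$ that agree on
$b_{<s}$ and differ in $b_s$. Each new dataset branches away from the earlier
ones at no more than one node, so a transcript exposes at most $q$ pairs.

Suppose a transcript does not expose $(j,s)$. Then all its visits to any one
node $(j,b_{<s})$ use the same bit $b_s$. So the conditions on $R$ under
which $F_R$ and $F_R^{j,s}$ produce the transcript differ only by flipping
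the required labels of some nodes. For uniform $R$ they have equal
probability. Averaging over $(j,s)$, we obtain
\begin{equation}
\label{eq:gap}
  \Pr_{R}[F_R\text{ accepted}]-\Pr_{R,j,s}[F_R^{j,s}\text{ accepted}]
  \le\frac q{Nh}\le\frac1{10}.
\end{equation}

\emph{Short labellings do as well.} We use the powering construction
of~\cite{aghp}. Let $\ell=2Nh^2+7$ and number the nodes $0,\dots,J-1$. For
$\alpha,\beta\in\mathbb{F}_{2^\ell}$, put
$R_{\alpha,\beta}(a)=\langle\alpha^a,\beta\rangle$, the inner product modulo
$2$ in a fixed basis. Let $\alpha$ and $\beta$ be uniform.

For a non-empty set $I$ of nodes, the parity of the labels on $I$ is
unbiased given $\alpha$, unless $\sum_{a\in I}\alpha^a=0$. That equation has
fewer than $J$ roots, so the parity has bias at most $J2^{-\ell}$. By Fourier
inversion, every assignment of labels to a set of $k$ nodes has probability
within $J2^{-\ell}$ of $2^{-k}$.

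There are at most $2^{qh}$ transcripts. For $F_R$, and for each fixed
$F_R^{j,s}$, a transcript is either impossible or equivalent to one such
assignment. Replacing uniform $R$ by $R_{\alpha,\beta}$ thus changes each
probability in~\eqref{eq:gap} by at most $2^{qh+Nh-\ell}\le2^{-7}$. The gap
remains below $1/8$, also after averaging over the coins.

\emph{Conclusion.} Let $\Hyp$ consist of all $F_R$ and $F_R^{j,s}$ with
$R=R_{\alpha,\beta}$. Then
\[
  \log_2|\Hyp|\le2\ell+\log_2(Nh+1)\le5Nh^2+14\le19Nh^2\le K .
\]
Suppose a correct procedure makes at most $Nh/100$ expected runs on every
$F_R\in\Hyp$. Make it reject whenever it would exceed $q$ runs. By Markov's
inequality it still accepts each $F_R$ with probability at least $2/3-1/10$.
It accepts each $F_R^{j,s}$ with probability at most $1/3$. The gap is at
least $7/30>1/8$, a contradiction.

\emph{The case $K<19N$.} Here the claimed bound is of order $N$. Take $h=1$
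and $R\equiv0$. The class has $N+1\le1/\eps\le2^K$ members. The pipelines
$F_R$ and $F_R^{j,1}$ answer identically until a dataset with $i=j$ is run,
so~\eqref{eq:gap} holds again. The preceding paragraph completes the proof.
\end{proof}

\section{Exact Certification of Linear Pipelines}
\label{sec:linear}

A filter whose coefficients change at every epoch has a description that
grows with $T$, so the square-root law does not free it from the horizon.
Bounded memory does, because prediction can then be applied recursively.

In this section a dataset is a vector $x\in\Real^T$, with $x_t$ available at
epoch $t$, and $F(x)=Mx$ for an unknown real matrix $M$. Arithmetic is exact
and the auditor can draw Gaussian variables. The pipeline is look-ahead-free
exactly when $M$ is lower triangular. Its \emph{memory} is
\[
  \max_{c}\ \operatorname{rank}\,(M_{ts})_{t>c,\ s\le c}.
\]
This is at most the number of scalars that any linear implementation passes
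forward across a point in time. It is a property of the matrix, so it does
not matter if the actual code uses, say, a whole-sample Fourier transform.
Nothing is assumed about the entries above the diagonal.

\begin{theorem}[Exact certification]
\label{thm:linear}
For every $r\ge1$ there is a procedure that, with probability one, accepts a
linear pipeline if it is look-ahead-free and returns a witness otherwise. It
uses a number of arithmetic operations polynomial in $T$ and $r$. If the
memory is at most $r$, then with probability one it makes at most
\[
  3(r+1)\bigl(\min\{r,\log_2T\}+1\bigr)+1
\]
runs.
\end{theorem}

These runs are too few to learn the pipeline. A matrix with an arbitrary
last row and zeros elsewhere has memory at most $1$, and determining it takes
$T$ runs.

\subsection{The Sieve}

Draw a standard Gaussian vector $z\in\Real^T$ once. Keep a set $U$ of
\emph{pending} epochs, initially $\{1,\dots,T\}$. While $U$ is non-empty,
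perform the following round.

\begin{enumerate}
\item Let $u_0=\min U$. Run $F$ on the vector that is $0$ up to $u_0$ and
  equals $z$ afterwards. If decision $u_0$ is non-zero, return this vector
  and the zero vector as a witness. Otherwise mark $u_0$.
\item Cut the time axis into blocks, with a cut after each element of $U$.
  Let $E$ be the space of vectors that are a scalar multiple of $z$ on each
  block. Draw $3r+2$ vectors from $E$, using independent standard Gaussian
  multipliers, and run $F$ on each. The first $3r+1$ are \emph{training}
  runs and the last is the \emph{test} run.
\item For each $u\in U$, find the largest $a\le u$, if there is one, such
  that some relation
  \begin{equation}
  \label{eq:rel}
    y_u=\sum_{a\le s\le u}\alpha_sx_s+\sum_{a\le s<u}\beta_sy_s
  \end{equation}
  holds in all training runs $y=Mx$. Choose such a relation using the
  training runs only. Mark $u$ if it also holds in the test run.
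\item Remove the marked epochs from $U$.
\end{enumerate}

Accept when $U$ is empty. A round makes $3(r+1)$ runs. As $U$ shrinks, the
blocks grow, and relations over longer stretches of time become learnable
from the same number of runs.

Let $m_t$ be row $t$ of $M$ and $e_t$ the $t$th coordinate functional. Let
$t^*$ be the first row with a non-zero entry above the diagonal, and put
$t^*=T+1$ if there is none.

\begin{lemma}[Correctness]
\label{lem:correct}
With probability one the sieve gives the correct answer, whatever the memory
of $M$.
\end{lemma}

\begin{proof}
Each completed round removes $\min U$, so the sieve terminates. It returns
only true witnesses, which settles the case $t^*=T+1$.

Let $t^*\le T$. Almost surely, $\sum_{s\in B}M_{t^*s}z_s\ne0$ for each of the
finitely many intervals $B$ on which $m_{t^*}$ is not identically zero. Fix
such a $z$. Step~1 then returns a witness if $u_0=t^*$.

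It remains to show that step~3 does not mark $t^*$. The error in
relation~\eqref{eq:rel} at $u=t^*$ is the functional
$m_{t^*}-\sum\alpha_se_s-\sum\beta_sm_s$. It agrees with $m_{t^*}$ on the
coordinates after $t^*$, because the earlier rows vanish there. While
$t^*\in U$, those coordinates form a union of blocks. On one of these blocks
$m_{t^*}$ has non-zero inner product with $z$. The error is therefore a
non-zero functional on $E$, and it is almost surely non-zero on the
independent test vector.
\end{proof}

\subsection{Bounding the Number of Rounds}

Assume now that the memory is at most $r$. For $u<t^*$, let $a_u$ be the
largest $a\le u$ with
\[
  m_u\in\operatorname{span}\{e_a,\dots,e_u,\ m_a,\dots,m_{u-1}\}.
\]
It exists because $a=1$ qualifies. Say that $u$ \emph{crosses} $c$ if
$a_u\le c<u$.

\begin{lemma}[Bounded overlap]
\label{lem:overlap}
Each $c$ is crossed by at most $r$ epochs $u<t^*$.
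\end{lemma}

\begin{proof}
Let $\bar m_t$ be the restriction of $m_t$ to the columns up to $c$, and let
$u$ cross $c$. Suppose $\bar m_u$ were a linear combination of
$\bar m_{c+1},\dots,\bar m_{u-1}$. Subtracting the same combination of full
rows from $m_u$ would leave a functional supported on $c+1,\dots,u$. That
would give $a_u\ge c+1$, a contradiction. So the vectors $\bar m_u$ of the
crossing epochs are linearly independent. They are rows of a submatrix of
rank at most $r$.
\end{proof}

\begin{lemma}[Progress]
\label{lem:progress}
Suppose that at the start of a round $u<t^*$ is pending and $[a_u,u)$
contains at most $2r$ pending epochs. Then $u$ is almost surely marked in
that round.
\end{lemma}

\begin{proof}
Let $W$ be the span of the restrictions to $E$ of $e_s$ and $m_s$, for
$a_u\le s\le u$. The interval $[a_u,u]$ meets at most $2r+1$ blocks, so the
$e_s$ contribute dimension at most $2r+1$. Modulo these, each $m_s$ equals
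its part in the columns before $a_u$. Those parts span dimension at most
$r$. Hence $\dim W\le3r+1$, and almost surely no non-zero element of $W$
vanishes on all $3r+1$ training vectors.

By the definition of $a_u$, a relation~\eqref{eq:rel} with $a=a_u$ holds
identically. Step~3 therefore selects some $a\ge a_u$. The error of the
selected relation, restricted to $E$, lies in $W$ and vanishes on the
training vectors. It is thus zero on $E$, and the relation holds in the test
run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Correctness is Lemma~\ref{lem:correct}. There are at most $T$ rounds, and
each solves at most $T^2$ linear systems of polynomial size. Once no epoch
below $t^*$ is pending, the sieve accepts or finds a witness with one more
run. We bound the number of rounds until then in two ways.

\emph{Halving.} Let $U'$ be the set of pending epochs below $t^*$ at the
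start of a round. By Lemma~\ref{lem:overlap},
\[
  \sum_{u\in U'}\bigl|U'\cap[a_u,u)\bigr|
  =\sum_{c\in U'}\bigl|\{u\in U':u\text{ crosses }c\}\bigr|\le r|U'| .
\]
By Lemma~\ref{lem:progress}, each epoch that survives the round contributes
more than $2r$ to the left side. So at most half of $U'$ survives, and
$\lfloor\log_2T\rfloor+1$ rounds suffice.

\emph{Nesting.} Suppose $u<t^*$ survives $j\ge1$ rounds. At the start of
round $j$, the interval $[a_u,u)$ contained more than $2r$ pending epochs.
Any such epoch $v$ with $a_v<a_u$ crosses $a_u-1$, so there are at most $r$
of those. Hence some $v$ that survived $j-1$ rounds satisfies
$a_u\le a_v\le v<u$. Repeating the argument gives epochs
$u=v_j>\dots>v_0$ with
\[
  a_{v_j}\le\dots\le a_{v_0}\le v_0 .
\]
All of $v_1,\dots,v_j$ cross $v_0$, so $j\le r$. Thus $r+1$ rounds suffice.
\end{proof}

Since correctness does not depend on $r$, an unknown memory can be handled
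by doubling a guess. Vector-valued inputs and decisions reduce to the scalar
case by fixing a Gaussian direction for each input and each decision. This
does not increase the memory, and almost surely keeps every non-zero block
non-zero.

\subsection{The Dependence on Memory}

\begin{proposition}
\label{prop:linlower}
Let $T>r\ge1$. Suppose a procedure makes at most $q$ runs and decides
look-ahead-freedom with error at most $1/3$ on every linear pipeline of
memory at most $r$. Then $q\ge r/3$.
\end{proposition}

\begin{proof}
Let $L$ have independent standard Gaussian entries $L_{ij}$ for
$j\le i\le r$, and zeros elsewhere. Choose $s$ uniformly from $1,\dots,r$,
and obtain $L_\eta$ by setting entry $(s,s+1)$ to $\eta$. These matrices have
memory at most $r$, and $L_\eta$ leaks when $\eta\ne0$.

Write the queried datasets as the rows of a matrix. Say that $s$ is
\emph{exposed} if column $s+1$ is not in the span of the first $s$ columns.
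The matrix has rank at most $q$, so a transcript exposes at most $q$ values
of $s$.

Fix $s$ and the procedure's coins. Only decision $s$ is affected by $\eta$.
Consider a new query $x$, given the earlier answers. If $x_{\le s}$ is
outside the span of the earlier prefixes of length $s$, decision $s$ is
Gaussian. Its variance is positive and independent of $\eta$, and its mean is
affine in $\eta$. Otherwise the decision is determined by the earlier
answers. On a transcript that does not expose $s$, every linear dependence
among these prefixes extends to coordinate $s+1$. The determined decisions
then do not depend on $\eta$.

On such transcripts, the law under $L_\eta$ therefore has a density with
respect to the law under $L$. It is a finite product of ratios of Gaussian
densities, and it tends to $1$ as $\eta\to0$. By Fatou's lemma, averaged over
$s$,
\[
  \frac13\ge\liminf_{\eta\to0}\Pr[L_\eta\text{ accepted}]
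  \ge\Pr[L\text{ accepted}]-\frac qr\ge\frac23-\frac qr . \qedhere
\]
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{What a silent audit establishes.} A pipeline at distance at least
$\eps$ from look-ahead-freedom passes an audit with probability at most
$\delta$. This holds for any code, including code written to evade the
auditor, provided that it computes a fixed function of its input and seed.
The audit needs no re-encoding and never rejects a correct pipeline. A static
checker such as Fonseca's gives a different guarantee, which is exact and
holds on all data. Our results are consistent with the undecidability of
that exact property.

\paragraph{The role of the data model.} The guarantee of
Theorems~\ref{thm:sound} and~\ref{thm:upper} concerns $\mu$. It carries over
to any law $\nu\le C\mu$, with $\eps$ replaced by $C\eps$. It says little
about a leak triggered by data that the simulator almost never produces.

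Without such a model, even one prescribed dataset is expensive to certify.
Fix $x^*\in\{0,1\}^{T+1}$. Let $F^s$ output $1$ at epoch $s$ if its input
first differs from $x^*$ at position $s+1$, and output $0$ in every other
case. Each $F^s$ has a witness involving $x^*$. One run distinguishes at most
one $F^s$ from the zero pipeline. Excluding such witnesses thus takes
$\Omega(T)$ runs, although this class has only $T+1$ members.

\paragraph{Limitations and future work.} We count runs and report no
experiments. The predictor in Theorem~\ref{thm:upper} may be intractable, and
for unrestricted programming languages it need not be computable. A cheaper
predictor keeps the guarantee and pays for its extra mistakes in replays.
Decisions are compared for exact equality, so rounding that depends on future
data counts as a leak, and we have not analysed the numerical stability of
the sieve. Randomness that cannot be seeded is outside the model.

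Two quantitative questions remain open. The best constant in
Theorem~\ref{thm:sound} lies between $2$ and $3$. The number of runs for
linear pipelines lies between orders $r$ and $r\min\{r,\log T\}$.

\section{Conclusion}
\label{sec:conclusion}

Given a data model with resampleable futures, a black-box backtest can be
certified to be close to look-ahead-free without replaying every epoch. It is
enough to replay where an online predictor fails. Balancing the runs spent on
learning against those spent on replays gives $O(1/\eps+\sqrt{K/\eps})$ runs
for $K$-bit pipelines, and in the worst case no method improves on the better
of this and exhaustive replay. For linear pipelines of bounded memory in
exact arithmetic, recursive prediction decides the exact property from a
number of runs that does not depend on the horizon.

\end{document}
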